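\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cor}{cor}

\begin{document}

\title{Cobb-Douglas scalarization is minimax optimal\\ in convex multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly how well the Pareto front of a convex problem with $m$ objectives can be approximated, in the worst case, by solving $N$ scalarized problems. Accuracy is the fraction of every attainable improvement over a disagreement point that is recovered by convex combinations of the computed solutions. For all $m$ and $N$, the optimal fraction is $\cos^2\theta$, where $\theta$ is the least radius of $N$ caps covering the nonnegative part of the unit sphere in $\R^m$. It is attained by $N$ Cobb-Douglas utility functions whose exponents are the squared coordinates of the centers of the caps. These exponents do not depend on the problem or on the units of the objectives. No deterministic method does better, even if it chooses arbitrary quasiconcave scalarizations adaptively and receives supporting hyperplanes. In contrast, no fixed finite list of linear, Leontief, or CES utility functions improves on a single Cobb-Douglas problem. For two objectives, the optimal fraction is $\cos^2(\pi/4N)$, full knowledge of the front does not increase it, and the optimal list of continuous utility functions is unique up to order and increasing transformations. We also estimate the optimal fraction within absolute constants for any number of objectives, and give a stopping test for inexact solvers.
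\end{abstract}

\section{Introduction}

A Pareto front is usually computed by solving a sequence of single-objective problems. These may be built from weighted sums, from additional constraints, from distances to a reference point, or from search directions in the objective space, see \cite{ehrgott}. The classical theory says which Pareto optimal points are reached as the parameters run through all possible values. In a computation only finitely many values can be tried, and evenly spaced parameters may give very unevenly spaced solutions \cite{das}. The standard remedy is to choose each problem in the light of the previous solutions, as sandwich and Benson-type algorithms do.

Lampariello, Sagratella, Sasso, and Shikhman \cite{source} view scalarization as bargaining. To minimize $f=(f_1,\ldots,f_m)$ over $K$, they fix a disagreement point $a$ and maximize $u(a-f(x))$ for a utility function $u$. They develop parallel theories for the Cobb-Douglas, Leontief, and CES families, and suggest that further utility functions be tried. This leaves the user with a basic question: \emph{if $N$ problems can be solved, which utility functions should be chosen, and how much of the front will they recover?}

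We answer it for every $m$ and $N$. Let $S$ be the set of unit vectors in $\R^m_+$, and put
\begin{equation}\label{eq:gamma}
\gamma_{m,N}\triangleq\max_{s^1,\ldots,s^N\in S}\ \min_{v\in S}\ \max_{i=1,\ldots,N}\ \ip{s^i}{v}^2 .
\end{equation}
This is the squared cosine of the least angular radius of $N$ caps, centered in $S$, that cover $S$. Take optimal centers $s^i$, and let $x^i$ maximize the Cobb-Douglas function
\[
\prod_{j=1}^m\big(a_j-f_j(x)\big)^{(s^i_j)^2}\qquad\text{over } x\in K,\ f(x)\le a .
\]
Under the convexity, boundedness, and Slater assumptions of \cite{source}, we show that for every $x\in K$ with $f(x)\le a$ there is $\bar x\in\conv\{x^1,\ldots,x^N\}$ such that
\begin{equation}\label{eq:intro}
a-f(\bar x)\ \ge\ \gamma_{m,N}\,\big(a-f(x)\big).
\end{equation}
We also show that no deterministic method based on $N$ adaptively chosen quasiconcave scalarizations can guarantee a larger factor. Thus a worst-case optimal method consists of $N$ independent problems, which can be written down in advance and solved in parallel. It needs no normalization of the objectives and no vertex enumeration.

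The paper proceeds as follows. Section \ref{sec:main} sets up the model and proves the result just described, see Theorem \ref{th:main}. Section \ref{sec:compare} compares fixed lists of utility functions. There we prove that the Leontief and CES families cannot guarantee more than $1/m$, see Proposition \ref{prop:ces}, and we study when optimality forces the Cobb-Douglas form, see Theorems \ref{th:unique} and \ref{th:two}. Section \ref{sec:algo} constructs exponents, estimates $\gamma_{m,N}$, see Theorem \ref{th:size}, and treats inexact solutions. One probabilistic argument is deferred to the Appendix.

We now place these results in the literature. Approximations of the form \eqref{eq:intro} are the convex Pareto sets of Diakonikolas and Yannakakis \cite{dy}. They can be computed from weighted sums, using grids whose size depends on the range of the objective values, see \cite{hrt}. Approximation by whole families of scalarizations, without convex combinations, is studied in \cite{hhrt}, and adaptive redistribution of weights in \cite{surf}. For convex problems, adaptive methods reach an error of order $N^{-2/(m-1)}$ with constants depending on the problem and on $m$, see \cite{rote} for $m=2$ and \cite{kt,auu,alsh} in general. This exponent is known to be optimal. The existence of approximating polytopes of the corresponding size is proved in \cite{dudley,bi}, and in \cite{akss} for regret-minimizing sets. The bound $e^{O(m)}\varepsilon^{-(m-1)/2}$ on the number of vertices for relative error $\varepsilon$ is due to \cite{nnr}, following \cite{barvinok}. These results identify orders of magnitude. The closest exact result we know is the optimal adaptive algorithm of \cite{gms} for concave functions of one variable and the integral error. We know of no earlier exactly optimal method for an arbitrary number of objectives.

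Several of our ingredients are classical. Cobb-Douglas maximizers are the weighted Nash bargaining solutions \cite{nash,kalai}, and were used for scalarization in \cite{lootsma}. The case $N=1$ of \eqref{eq:intro} is midpoint domination, by which Moulin \cite{moulin} characterized the Nash solution. Our uniqueness results extend this characterization to lists. Lemma \ref{lem:foc} is known as proportional fairness \cite{kelly}. It also underlies Lozanovskii's factorization \cite{loz}, the entropy of convex corners \cite{cklms}, and the entropy map of \cite{os}. The nets of \cite{dudley,bi} control a boundary point and its normal through their sum. We use their componentwise product, which a Cobb-Douglas problem prescribes independently of the instance. The lower bound is a resisting oracle argument in the sense of \cite{ny}.

In short, the paper contributes:
\begin{itemize}
\item the exact worst-case accuracy of $N$ quasiconcave scalarizations, and a non-adaptive method attaining it;
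\item a characterization of the Cobb-Douglas family by this optimality, which is complete for $m=2$ and for $N=1$, and otherwise assumes that \eqref{eq:gamma} has finitely many maximizers;
\item estimates within absolute constants, such as $\gamma_{m,N}\asymp\sqrt N/m$ for $N\le m$.
\end{itemize}

Throughout, $m\ge2$. Inequalities between vectors, the product $y\circ z$, square roots, and exponentials are taken componentwise. We write $\R^m_+$ and $\R^m_{++}$ for the nonnegative and positive orthants, $\|\cdot\|$ for the Euclidean norm, and $B\triangleq\{z\in\R^m_+:\|z\|\le1\}$. The coordinate vectors are $e_j$, the indicator vector of an index set $J$ is $\one_J$, and $\one$ is the vector of ones.

\section{Optimal scalarization via utility functions}\label{sec:main}

Consider the problem
\begin{equation}\label{eq:mop}
\underset{x}{\text{minimize}}\ \ f(x)=\big(f_1(x),\ldots,f_m(x)\big)\quad\text{s.t.}\quad x\in K,
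\end{equation}
with $K\subseteq\R^n$ closed and convex and each $f_j:\R^n\to\R$ convex. As in \cite{source}, a disagreement point $a\in\R^m$ is given such that $F\triangleq\{x\in K:f(x)\le a\}$ is bounded and contains a Slater point, that is, a point with $f_j(x)<a_j$ for all $j$. The attainable benefits form the set
\[
Y\triangleq\{y\in\R^m_+: y\le a-f(x)\text{ for some }x\in F\}.
\]
Its maximal elements correspond to the Pareto optimal points in $F$. If $a$ lies above the nadir point, they represent the whole Pareto front.

\begin{definition}
A \emph{corner} is a compact convex set $Y\subset\R^m_+$ that contains a positive vector, and contains $z$ whenever $0\le z\le y\in Y$.
\end{definition}

The set of benefits is a corner. Conversely, every corner $Y$ arises from $K=Y$, $f(x)=-x$, and $a=0$. We therefore identify instances with corners. For a finite set $P\subset\R^m_+$, put
\[
\cor P\triangleq(\conv P-\R^m_+)\cap\R^m_+ .
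\]
By separation, a vector $z\in\R^m_+$ satisfies
\begin{equation}\label{eq:sep}
z\in\cor P\iff \ip wz\le\max_{y\in P}\ip wy\quad\text{for all }w\in\R^m_+ .
\end{equation}
Suppose that $P$ consists of the vectors $a-f(x^i)$ with $x^i\in F$. By convexity of $f$, each element of $\cor P$ is then dominated by $a-f(\bar x)$ for a convex combination $\bar x$ of the $x^i$. Hence \eqref{eq:intro} follows from $\gamma_{m,N}Y\subseteq\cor P$.

Next we specify the competing methods.

\begin{definition}\label{def:answer}
A function $u:\R^m_+\to\R\cup\{-\infty\}$ is \emph{admissible} if it is upper semicontinuous and quasiconcave. An \emph{answer} to $u$ on a corner $Y$ is a pair $(y,p)\in Y\times\R^m_+$ such that
\begin{itemize}
\item[(i)] $y$ maximizes $u$ on $Y$;
\item[(ii)] $\ip pz\le1$ for all $z\in Y$;
\item[(iii)] $u(z)\le u(y)$ for all $z\in\R^m_+$ with $\ip pz<1$.
\end{itemize}
\end{definition}

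An answer is thus a solution together with a cutting plane. It always exists: separate the convex set $\{u>\max_Yu\}$ from $Y-\R^m_+$, or take $p=0$ if that set is empty. For monotone $u$, maximizing over $Y$ amounts to the scalarized problem of \cite{source}. The value $-\infty$ allows convex constraints in the objective space. Hence weighted sums, Chebyshev and Pascoletti-Serafini problems, $\varepsilon$-constraint and Benson problems, and norm minimization are all admissible.

\begin{definition}
An \emph{$N$-step method} is a deterministic rule that chooses admissible functions $u_1,\ldots,u_N$ one at a time, each depending on the answers to the previous ones, and then outputs a set $I\subseteq\R^m_+$. It has no other access to the instance. It \emph{guarantees} $g\ge0$ if
\[
gY\subseteq I\subseteq Y
\]
for every corner $Y$ and every possible sequence of answers on $Y$.
\end{definition}

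For $s\in S$, define the Cobb-Douglas utility function
\[
u_s(y)\triangleq\prod_{j:\,s_j>0}y_j^{\,s_j^2},\qquad y\in\R^m_+ .
\]
Its exponents sum to one, so it is concave. A \emph{design} is a tuple $T=(s^1,\ldots,s^N)\in S^N$. We set
\[
c(T)\triangleq\min_{v\in S}\max_i\ip{s^i}v^2 .
\]
The function $c$ is continuous, its maximum is $\gamma_{m,N}$, and its maximizers are called \emph{optimal designs}.

\begin{lemma}\label{lem:foc}
Let $y$ maximize $u_s$ on a corner $Y$. Put $p_j\triangleq s_j^2/y_j$ if $s_j>0$, and $p_j\triangleq0$ otherwise. Then $p\circ y=s\circ s$, and $\ip pz\le1$ for all $z\in Y$.
\end{lemma}

\begin{proof}
Since $Y$ contains a positive vector, $u_s(y)>0$, and so $p$ is well defined. For $z\in Y$, the right derivative of $t\mapsto\log u_s(y+t(z-y))$ at zero equals $\ip pz-1$. It is nonpositive by optimality of $y$.
\end{proof}

The products $p\circ y$ alone control the gap between the inner and the outer approximation.

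\begin{proposition}\label{prop:sandwich}
Let $T$ be a design, and let $y^i,p^i\in\R^m_+$ satisfy $p^i\circ y^i=s^i\circ s^i$ for $i=1,\ldots,N$. Put
\begin{equation}\label{eq:IO}
I\triangleq\cor\{y^1,\ldots,y^N\},\qquad O\triangleq\{z\in\R^m_+:\ip{p^i}z\le1,\ i=1,\ldots,N\}.
\end{equation}
Then $c(T)\,O\subseteq I$.
\end{proposition}

\begin{proof}
Let $z\in O$ and $w\in\R^m_+$. By \eqref{eq:sep}, we need an index $i$ with $\ip w{y^i}\ge c(T)\ip wz$. This is trivial if $\ip wz=0$, so we may scale $w$ to have $\ip wz=1$. Then $v\triangleq\sqrt{w\circ z}$ belongs to $S$. Choose $i$ with $\ip{s^i}v^2\ge c(T)$. Since $\ip{p^i}z\le1$, the Cauchy-Schwarz inequality gives
\[
\ip w{y^i}\ \ge\ \ip w{y^i}\ip{p^i}z\ \ge\ \Big(\sum_{j=1}^m\sqrt{w_jy^i_j\,p^i_jz_j}\Big)^2=\ip{s^i}v^2\ \ge\ c(T).\qedhere
\]
\end{proof}

We turn to the lower bound. The first step shows that, on the corner $B$, any admissible function can be answered by revealing no more than one point of $S$ and its tangent plane.

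\begin{lemma}\label{lem:ball}
For every admissible $u$ there is an answer $(y,s)$ to $u$ on $B$ with $s\in S$ and $y\le s$.
\end{lemma}

\begin{proof}
The set $C$ of maximizers of $u$ on $B$ is nonempty, compact, and convex. The set $U\triangleq\{z\in\R^m_+:u(z)>\max_Bu\}$ is convex and disjoint from $B$. If $U$ is empty, take any $y\in C$ and any $s\in S$ with $s\ge y$.

Otherwise, fix $q\in C$. Given $z\in U$, let $y_z$ be the last point of the segment from $q$ to $z$ that lies in $B$. Then $\|y_z\|=1$, and $y_z\in C$ by quasiconcavity. Since $\|y_z+t(z-y_z)\|>1$ for $0<t\le1$, we have $\ip{y_z}{z-y_z}\ge0$. Therefore
\[
\max_{y\in C}\ip yz\ge1\qquad\text{for every }z\in U .
\]
For a nonempty finite set $Z\subset U$ we have $\conv Z\subseteq U$, and the minimax theorem yields
\[
\max_{y\in C}\ \min_{z\in\conv Z}\ip yz=\min_{z\in\conv Z}\ \max_{y\in C}\ip yz\ge1 .
\]
So the compact sets $\{y\in C:\ip yz\ge1\}$, $z\in U$, have the finite intersection property. Let $y$ be a common point. It is nonzero, and $s\triangleq y/\|y\|$ satisfies $s\ge y$. Hence $\ip sz\ge1$ on $U$, which is (iii) of Definition \ref{def:answer}. Conditions (i) and (ii) are clear.
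\end{proof}

Such answers are compatible with two instances that differ by a factor close to $c(T)$.

\begin{proposition}\label{prop:pair}
Let $u_1,\ldots,u_N$ be admissible, let $(y^i,s^i)$ be answers as in Lemma \ref{lem:ball}, and put $T\triangleq(s^1,\ldots,s^N)$. For every $g>c(T)$ there are polyhedral corners $Y^-$ and $Y^+$ such that each $(y^i,s^i)$ is an answer to $u_i$ on both of them, and $gY^+\not\subseteq Y^-$.
\end{proposition}

\begin{proof}
Choose $t>0$ with $c(T)<t^2<g$, and $v\in S$ with $\ip{s^i}v<t$ for all $i$. Take a positive vector $b\in B$ with $\ip vb\le t$, and set
\[
Y^-\triangleq\cor\{y^1,\ldots,y^N,b\},\qquad Y^+\triangleq\cor\{y^1,\ldots,y^N,b,v/t\}.
\]
Since $y^i\le s^i$, we have $\ip vz\le t$ on $Y^-$. But $\ip v{gv/t}=g/t>t$, so $gY^+\not\subseteq Y^-$.

Every $z\in Y^+$ satisfies $z\le(1-\lambda)z'+\lambda v/t$ for some $z'\in B$ and $\lambda\in[0,1]$. If $\lambda=0$, then $z\in B$. If $\lambda>0$, then $\ip{s^i}z<1$ for all $i$. In either case $\ip{s^i}z\le1$ and $u_i(z)\le u_i(y^i)$, because $(y^i,s^i)$ is an answer on $B$. As $y^i\in Y^-\subseteq Y^+$, conditions (i) and (ii) of Definition \ref{def:answer} hold on both corners. Condition (iii) does not involve the corner.
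\end{proof}

The two bounds match, which gives the main result.

\begin{theorem}\label{th:main}
Let $m\ge2$ and $N\ge1$.
\begin{itemize}
\item[(i)] Let $T$ be a design and $Y$ a corner. Let $y^i$ be any maximizer of $u_{s^i}$ on $Y$, and define $p^i$ as in Lemma \ref{lem:foc}. Then the sets \eqref{eq:IO} satisfy
\[
c(T)\,O\subseteq I\subseteq Y\subseteq O .
\]
In particular, the Cobb-Douglas functions of an optimal design guarantee $\gamma_{m,N}$.
\item[(ii)] No $N$-step method guarantees more than $\gamma_{m,N}$, even if only multi-objective linear programs are considered.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $I\subseteq Y$ because $Y$ is a corner, $Y\subseteq O$ by Lemma \ref{lem:foc}, and $c(T)O\subseteq I$ by Proposition \ref{prop:sandwich}.

(ii) Suppose that a method guarantees $g>\gamma_{m,N}$. Run it, answering each function it chooses as in Lemma \ref{lem:ball}. Let $I$ be its output and $T$ the resulting design. Since $g>c(T)$, Proposition \ref{prop:pair} shows that this run is also a possible run on the polyhedral corners $Y^-$ and $Y^+$. The guarantee gives $gY^+\subseteq I\subseteq Y^-$, a contradiction.
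\end{proof}

\begin{remark}
Part (i) with an optimal design has two direct consequences. First, a decision maker with any monotone utility function that is positively homogeneous of degree one finds in $I$ at least the fraction $\gamma_{m,N}$ of the utility attainable in $Y$. Second, in every norm, the Hausdorff distance between $I$ and $Y$ is at most $1-\gamma_{m,N}$ times the largest norm of a point of $Y$. Part (ii) concerns the worst case. Adaptive methods may still need fewer steps on particular instances.
\end{remark}

\begin{remark}\label{rem:full}
Even full knowledge of the instance can at most halve the worst-case error of an $N$-point approximation. Indeed, let $gB\subseteq\cor\{y^1,\ldots,y^N\}$ with $y^i\in B$, and choose $s^i\in S$ with $s^i\ge y^i$. Then $g\le\max_i\ip{s^i}v$ for all $v\in S$. Hence $1-g\ge1-\sqrt{\gamma_{m,N}}\ge(1-\gamma_{m,N})/2$. For $m=2$, full knowledge gives no gain at all, see Theorem \ref{th:two}.
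\end{remark}

\section{Comparison of utility functions}\label{sec:compare}

We now ask whether other utility functions share this optimality. A \emph{list} consists of continuous functions $u_1,\ldots,u_N:\R^m_+\to\R$ fixed in advance. It \emph{guarantees} $g$ if $gY\subseteq\cor\{y^1,\ldots,y^N\}$ for every corner $Y$ and every choice of maximizers $y^i$ of $u_i$ on $Y$.

Call a continuous function $u$ \emph{regular} if it is quasiconcave and $u(y+\delta)>u(y)$ for all $y\in\R^m_+$ and $\delta\in\R^m_{++}$. The last property is the weakly strict monotonicity of \cite{source}. By continuity, a regular function is monotone.

\subsection{Cobb-Douglas utility function}

Let $u$ be regular and $d\in\R^m_{++}$. The maximizers of $z\mapsto u(d\circ z)$ on $B$ form a convex subset of $S$, so there is only one. We denote it by $s(u,d)$. Being the unique maximizer of a jointly continuous function on a compact set, it depends continuously on $d$. For a regular list, put
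\[
T(d)\triangleq\big(s(u_1,d),\ldots,s(u_N,d)\big).
\]
Each of these designs yields a Cobb-Douglas list that is at least as good as the given list.

\begin{proposition}\label{prop:dom}
If a regular list guarantees $g$, then $g\le c(T(d))$ for every $d\in\R^m_{++}$.
\end{proposition}

\begin{proof}
The map $Y\mapsto d\circ Y$ is a bijection of the set of corners and commutes with $\cor$. Hence the functions $z\mapsto u_i(d\circ z)$ also guarantee $g$. For these functions, Lemma \ref{lem:ball} gives $y^i=s^i=s(u_i,d)$. If $g>c(T(d))$, the corners of Proposition \ref{prop:pair} would satisfy $gY^+\subseteq\cor\{y^1,\ldots,y^N\}\subseteq Y^-$, which is false.
\end{proof}

Since $s(u_s,d)=s$ for all $d$, the factor $c(T)$ in Theorem \ref{th:main} (i) is exact for every design. Independence of $d$ characterizes the Cobb-Douglas family. The following lemma is a version of the familiar characterization by scale invariance \cite{nash,kalai}.

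\begin{lemma}\label{lem:rev}
Let $u:\R^m_+\to\R$ be continuous and $s\in S$. Assume that $s$ is positive or that $u$ is monotone. If $d\circ s$ is the only maximizer of $u$ on $d\circ B$ for every $d\in\R^m_{++}$, then $u$ is a strictly increasing function of $u_s$ on $\R^m_{++}$.
\end{lemma}

\begin{proof}
Let $y\in\R^m_{++}$, and let $\xi\in\R^m$ satisfy
\begin{equation}\label{eq:xi}
\sum_js_j^2e^{2\xi_j}<1 .
\end{equation}
Put $d_j\triangleq y_j/s_j$ if $s_j>0$. Choose the other $d_j$ so large that $y\circ e^\xi\in d\circ B$. By \eqref{eq:xi}, this point differs from $d\circ s$. Hence $u(y\circ e^\xi)<u(d\circ s)\le u(y)$.

Now let $y,z\in\R^m_{++}$ with $u_s(z)<u_s(y)$, and write $z=y\circ e^\xi$. Then $\sum_js_j^2\xi_j<0$, so $\xi/k$ satisfies \eqref{eq:xi} for a large integer $k$. Applying the previous paragraph $k$ times gives $u(z)<u(y)$. If $u_s(z)=u_s(y)$, apply this to $tz$ and let $t\uparrow1$ to get $u(z)\le u(y)$. By symmetry, $u(z)=u(y)$.
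\end{proof}

\begin{theorem}\label{th:unique}
Assume that $S^N$ contains only finitely many optimal designs. If a regular list guarantees $\gamma_{m,N}$, then there is an optimal design $(s^1,\ldots,s^N)$ such that each $u_i$ is a strictly increasing function of $u_{s^i}$ on $\R^m_{++}$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:dom}, the design $T(d)$ is optimal for every $d$. A continuous map from the connected set $\R^m_{++}$ to a finite set is constant. So Lemma \ref{lem:rev} applies to each $u_i$.
\end{proof}

The assumption holds for $m=2$, see Section \ref{sec:two}. It also holds for $N=1$, where $c(s)=\min_js_j^2$, the only optimal design is $\one/\sqrt m$, and $\gamma_{m,1}=1/m$. We do not claim that it holds for all $m$ and $N$.

\subsection{Leontief and CES utility functions}

The other two families in \cite{source} are
\[
u_{\mathrm{MIN}}(y)=\min_j\alpha_jy_j,\qquad u_{\mathrm{CES}}(y)=\Big(\sum_{j:\,\alpha_j>0}\alpha_jy_j^\rho\Big)^{\kappa/\rho}.
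\]
For the first we take $\alpha\in\R^m_{++}$. For the second, extended continuously to the boundary, we take $\alpha\in\R^m_+\setminus\{0\}$, $\kappa\in(0,1]$, and $0\ne\rho\le1$. Weighted sums are the case $\rho=\kappa=1$. All these functions are regular.

\begin{proposition}\label{prop:ces}
A finite list of Leontief and CES utility functions, with arbitrary individual parameters, guarantees at most $1/m=\gamma_{m,1}$. If $m\ge3$ and all weights are positive, it guarantees no positive factor.
\end{proposition}

\begin{proof}
The optimality conditions on $B$ show that $s(u_{\mathrm{CES}},d)$ has components proportional to $(\alpha_jd_j^\rho)^{1/(2-\rho)}$. Those of $s(u_{\mathrm{MIN}},d)$ are proportional to $1/(\alpha_jd_j)$. Take $d_j=\tau^j$ and let $\tau\downarrow0$. Then $T(d)$ converges to a design $T_0$ consisting of coordinate vectors. By Proposition \ref{prop:dom}, any guaranteed factor is at most $c(T_0)$. Testing with $v=\one/\sqrt m$ gives $c(T_0)\le1/m$. If all weights are positive, only $e_1$ and $e_m$ can occur in $T_0$. For $m\ge3$, testing with $v=e_2$ then gives $c(T_0)=0$.
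\end{proof}

The obstruction lies in the unknown units of the objectives. One may first spend some steps on the ideal point and rescale the weights accordingly. The result is an adaptive method, to which Theorem \ref{th:main} (ii) applies.

\subsection{Arbitrary utility functions for two objectives}\label{sec:two}

For $m=2$, the set $S$ is an arc of length $\pi/2$. Put $\theta\triangleq\pi/(4N)$. Then $\gamma_{2,N}=\cos^2\theta$, and up to order the only optimal design is
\begin{equation}\label{eq:cheb}
s^i=\big(\cos((2i-1)\theta),\ \sin((2i-1)\theta)\big),\qquad i=1,\ldots,N .
\end{equation}
Its utility functions are $y_1^{\alpha_i}y_2^{1-\alpha_i}$, where $\alpha_i=\frac12\big(1+\cos\frac{(2i-1)\pi}{2N}\big)$ are the Chebyshev nodes of $[0,1]$. For example, eight problems always recover more than $99\%$ of every attainable benefit vector. In this case, optimality and uniqueness require neither quasiconcavity nor monotonicity.

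\begin{theorem}\label{th:two}
Let $m=2$, let $s^i$ be given by \eqref{eq:cheb}, and put $Y_N\triangleq\{z\in\R^2_+:\ip{s^i}z\le1,\ i=1,\ldots,N\}$.
\begin{itemize}
\item[(i)] If $P\subset Y_N$ has at most $N$ points and $gY_N\subseteq\cor P$ with $g\ge\cos^2\theta$, then $P=\{s^1,\ldots,s^N\}$ and $g=\cos^2\theta$. Hence no way of selecting $N$ points has a better worst case than the Cobb-Douglas list.
\item[(ii)] If a list of $N$ continuous functions guarantees $\cos^2\theta$, then, after reordering, each $u_i$ is a strictly increasing function of $u_{s^i}$ on $\R^2_{++}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\Sigma\triangleq\{s^1,\ldots,s^N\}$ and $v^k\triangleq(\cos2k\theta,\sin2k\theta)$ for $k=0,\ldots,N$. The nonzero vertices of $Y_N$ are the points $v^k/\cos\theta$, and the $s^i$ are the midpoints of the edges between them. The set
\[
C_k\triangleq\{z\in Y_N:\ip{v^k}z\ge\cos\theta\}
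\]
is the triangle with vertices $s^k$, $v^k/\cos\theta$, and $s^{k+1}$. For $k\in\{0,N\}$, the undefined vertex is replaced by $(\cos\theta)v^k$. If $l\ne k$, all vertices of $C_k$ satisfy $\ip{v^l}z\le\cos\theta$. Equality holds for at most one of them, and that vertex is in $\Sigma$. Hence the sets $C_k\setminus\Sigma$ are pairwise disjoint.

Call $k$ \emph{occupied} if $P$ meets $C_k\setminus\Sigma$. We claim that, for unoccupied $k$, the set $P$ contains those of $s^k,s^{k+1}$ that are defined. Indeed, $\ip{v^k}y\le\cos\theta$ then holds on $P$, with equality possible only at these points. The vector $(\cos\theta)v^k$ belongs to $gY_N$, so it is dominated by a convex combination of points of $P$. This combination can involve only $s^k$ and $s^{k+1}$. This proves the claim for $k\in\{0,N\}$. For $0<k<N$ both points are needed, since neither dominates their midpoint $(\cos\theta)v^k$.

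Suppose that some $k_0$ is occupied. To each occupied $k$ assign a point of $P$ in $C_k\setminus\Sigma$. To each unoccupied $k<k_0$ assign $s^{k+1}$, and to each unoccupied $k>k_0$ assign $s^k$. We obtain $N+1$ distinct points of $P$, which is impossible. So no index is occupied, and $P=\Sigma$. Finally, $ge_1/\cos\theta\in\cor\Sigma$ forces $g\le\cos^2\theta$.

(ii) Fix $d\in\R^2_{++}$. By (i), every choice of maximizers of $u_1,\ldots,u_N$ on $d\circ Y_N$ gives exactly the $N$ distinct points of $d\circ\Sigma$. Any $N-1$ of these determine the last one, so each $u_i$ has a unique maximizer. Thus the maximizer of $z\mapsto u_i(d\circ z)$ on $Y_N$ is continuous in $d$. It takes values in $\Sigma$, so it is constant, and after reordering it equals $s^i$. Since $s^i\in B\subseteq Y_N$ and $s^i$ is positive, Lemma \ref{lem:rev} applies.
\end{proof}

\section{Algorithmic developments}\label{sec:algo}

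Theorem \ref{th:main} reduces the choice of scalarizations to a covering problem that depends only on $m$ and $N$. We have no closed formula for its value in general. The next theorem shows that simple designs already achieve the right order, uniformly in $m$. Let $N_m(\varepsilon)$ be the least $N$ with $\gamma_{m,N}\ge1-\varepsilon$. By Theorem \ref{th:main}, this is the exact number of steps needed to guarantee $1-\varepsilon$.

\begin{theorem}\label{th:size}
Let $m\ge2$.
\begin{itemize}
\item[(i)] For $0<\varepsilon<1$,
\[
\Big(\frac1{4\varepsilon}\Big)^{(m-1)/2}\le N_m(\varepsilon)\le3\Big(\frac9\varepsilon\Big)^{(m-1)/2}.
\]
\item[(ii)] For $1\le N\le m$,
\[
\frac1{\sqrt2}\,\frac{\sqrt N}m\le\gamma_{m,N}\le200\,\frac{\sqrt N}m .
\]
\item[(iii)] For integers $1\le r\le m$ and $\binom{m+r-1}r\le N\le\binom{m+r}{r+1}$,
\[
\frac18\sqrt{\frac rm}\le\gamma_{m,N}\le200\sqrt{\frac rm}.
\]
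\end{itemize}
\end{theorem}

The ranges in (ii) and (iii) cover all $N\le\binom{2m}{m+1}$, and $\gamma_{m,N}\ge1/8$ for larger $N$. Thus $m$ problems improve the factor $1/m$ of the Nash solution to the order $1/\sqrt m$. Any fixed polynomial number of problems gives this same order.

\begin{proof}
(i) For $0<\varphi\le\pi/2$, the substitution $\sin t=\sigma\sin\varphi$ gives
\[
\int_0^\varphi\sin^{m-2}t\,dt=\sin^{m-1}\varphi\int_0^1\frac{\sigma^{m-2}\,d\sigma}{\sqrt{1-\sigma^2\sin^2\varphi}}\le\sin^{m-1}\varphi\int_0^{\pi/2}\sin^{m-2}t\,dt .
\]
So a cap of radius $\varphi$ has normalized surface measure at most $\frac12\sin^{m-1}\varphi$. If $c(T)\ge1-\varepsilon$, then $N$ caps with $\sin^2\varphi=\varepsilon$ cover $S$, whose measure is $2^{-m}$. This gives the lower bound.

For the upper bound, let $T$ be a maximal subset of $S$ with pairwise distances greater than $\sqrt\varepsilon$. Then $c(T)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. The balls of radius $t\triangleq\sqrt\varepsilon/2$ around its points are disjoint and lie in the shell $1-t\le\|z\|\le1+t$. Hence
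\[
|T|\,t^{m-1}\le\frac{(1+t)^m-(1-t)^m}t\le2\Big(\frac32\Big)^m ,
\]
because the middle term is nondecreasing in $t$ and $t\le1/2$. This is the stated bound.

(ii) Split $\{1,\ldots,m\}$ into $N$ nonempty blocks $J_i$ of size at most $2m/N$. Let $s^i$ be the normalization of
\[
\one_{J_i}/\sqrt{|J_i|}+\one/\sqrt m ,
\]
a vector of norm at most $2$. Given $v\in S$, choose the block containing a largest component of $v$. Then
\[
\ip{s^i}v^2\ge\frac14\Big(\|v\|_\infty\sqrt{\frac N{2m}}+\frac{\|v\|_1}{\sqrt m}\Big)^2\ge\|v\|_\infty\|v\|_1\frac{\sqrt N}{\sqrt2\,m}\ge\frac{\sqrt N}{\sqrt2\,m}.
\]

(iii) There are $\binom{m+r-1}r$ nonnegative integer vectors $k$ with $\sum_jk_j=r$. For each of them, let $s^k$ be the normalization of
\[
\sqrt{k/r}+\one/\sqrt m ,
\]
again a vector of norm at most $2$. Given $v\in S$, we sample as in Maurey's empirical method. Let $k$ be multinomial with $r$ trials and probabilities $v_j^2$, and put $\mu_j\triangleq rv_j^2$. H\"older's inequality gives $\mathbb Ek_j\le(\mathbb E\sqrt{k_j})^{2/3}(\mathbb Ek_j^2)^{1/3}$. Since $\mathbb Ek_j=\mu_j$ and $\mathbb Ek_j^2\le\mu_j+\mu_j^2$, it follows that $\mathbb E\sqrt{k_j}\ge\mu_j/\sqrt{1+\mu_j}$. Therefore
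\[
2\,\mathbb E\ip{s^k}v\ge\sum_{j:\,v_j>0}v_j^2\left(\sqrt{\frac{\mu_j}{1+\mu_j}}+\sqrt{\frac r{m\mu_j}}\right).
\]
If $\mu_j\ge1$, the bracket is at least $2^{-1/2}$. If $\mu_j\le1$, it is at least $\sqrt{\mu_j/2}+\sqrt{r/(m\mu_j)}\ge2(r/(2m))^{1/4}$. In both cases it is at least $2^{-1/2}(r/m)^{1/4}$. So some $k$ satisfies $\ip{s^k}v^2\ge\frac18\sqrt{r/m}$. The lower bound follows because $\gamma_{m,N}$ is nondecreasing in $N$.

The upper bounds in (ii) and (iii) are proved in the Appendix.
\end{proof}

It remains to say how accurately the scalarized problems must be solved. Assume that $f$ is continuously differentiable, and put $h_i(x)\triangleq u_{s^i}(a-f(x))$ for $x\in F$.

\begin{proposition}\label{prop:inexact}
Let $T$ be a design and $\eta\ge0$. Let $x^1,\ldots,x^N$ be Slater points such that
\begin{equation}\label{eq:stop}
\ip{\nabla h_i(x^i)}{x-x^i}\le\eta\,h_i(x^i)\qquad\text{for all }x\in K,\ i=1,\ldots,N .
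\end{equation}
Then for every $x\in F$ there is $\bar x\in\conv\{x^1,\ldots,x^N\}$ with
\[
a-f(\bar x)\ge\frac{c(T)}{1+\eta}\,\big(a-f(x)\big).
\]
\end{proposition}

\begin{proof}
Put $y^i\triangleq a-f(x^i)$ and $p^i_j\triangleq(s^i_j)^2/y^i_j$. Then $\nabla h_i(x^i)=-h_i(x^i)\sum_jp^i_j\nabla f_j(x^i)$. For $x\in F$, convexity of $f$ and \eqref{eq:stop} give
\[
\ip{p^i}{a-f(x)}\le\ip{p^i}{y^i}-\sum_jp^i_j\ip{\nabla f_j(x^i)}{x-x^i}\le1+\eta .
\]
Thus $Y\subseteq(1+\eta)O$ in the notation of \eqref{eq:IO}. Proposition \ref{prop:sandwich} completes the proof.
\end{proof}

The test \eqref{eq:stop} requires one linear maximization over $K$. It involves no Lipschitz constants and no Slater margin. It also fits the projected gradient scheme of \cite{source}. Since $c$ is continuous, we may make all $s^i$ positive at an arbitrarily small loss. The functions $u_{s^i}$ are then barriers in the sense of \cite{source}, and the maximizers of $h_i$ are Pareto optimal Slater points. If $\nabla f$ is locally Lipschitz, \cite[Theorem 4.4]{source} states that every limit point of that scheme, started at a Slater point, maximizes $h_i$. For compact $K$ and $\eta>0$, continuity therefore shows that \eqref{eq:stop} holds after finitely many iterations.

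\section*{Appendix}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:size} (ii) and (iii)]
We start with a tail estimate of Bennett type \cite{bennett}. Let $b\in B$ have all components at most $\beta>0$. Let the random set $A\subseteq\{1,\ldots,m\}$ contain each index independently with probability $q$. Then, for $\Lambda>1$ and $t>0$,
\begin{equation}\label{eq:tail}
\mathbb P\big(\ip b{\one_A}>q\sqrt m+t\beta\big)\le\Lambda^{-t}\exp(q\Lambda/\beta^2).
\end{equation}
To see this, put $\lambda\triangleq(\log\Lambda)/\beta$. The exponential series gives $e^{\lambda b_j}-1\le\lambda b_j+\Lambda b_j^2/\beta^2$. Hence
\[
\mathbb E\,e^{\lambda\ip b{\one_A}}\le\exp\Big(q\sum_j(e^{\lambda b_j}-1)\Big)\le\exp\big(\lambda q\sqrt m+q\Lambda/\beta^2\big),
\]
and Markov's inequality yields \eqref{eq:tail}. We also use that a binomial variable with mean $\mu\ge8$ is at least $\mu/2$ with probability at least $1/2$, by Chebyshev's inequality. Now fix a design $T$.

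(ii) Since $\sum_j\sum_i(s^i_j)^2=N$, testing with a suitable coordinate vector gives $c(T)\le N/m$. This suffices if $N<256$. Let $N\ge256$, and set
\[
\beta\triangleq\sqrt{2N/m},\qquad q\triangleq\sqrt N/m,\qquad\Lambda\triangleq2\sqrt N,\qquad t\triangleq4 .
\]
The set $J\triangleq\{j:\sum_i(s^i_j)^2\le\beta^2\}$ has at least $m/2$ elements. Apply \eqref{eq:tail} to the $N$ vectors $s^i\circ\one_J$. The probability that one of the $N$ tail events occurs is at most $Ne/(16N^2)<1/4$. The mean of $|A\cap J|$ is at least $\sqrt N/2\ge8$. So there is a set $A$ with
\[
|A\cap J|\ge\sqrt N/4,\qquad\ip{s^i}{\one_{A\cap J}}\le(1+4\sqrt2)\sqrt{N/m}\le7\sqrt{N/m}\quad\text{for all }i .
\]
Testing with $v=\one_{A\cap J}/\sqrt{|A\cap J|}$ gives $c(T)\le196\sqrt N/m$.

(iii) If $\sqrt{rm}<8$, the claimed bound exceeds one. Otherwise set
\[
\beta\triangleq1/\sqrt r,\qquad q\triangleq\sqrt{r/m},\qquad\Lambda\triangleq3\sqrt{m/r},\qquad t\triangleq8r .
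\]
The components of $s^i$ that exceed $\beta$ have sum at most $\|s^i\|^2/\beta=\sqrt r$. Replace them by zero, and apply \eqref{eq:tail} to the resulting vectors. We have
\[
N\le\Big(\frac{e(m+r)}{r+1}\Big)^{r+1}\le\Big(\frac{9m}r\Big)^{2r}.
\]
Hence the probability that one of the $N$ tail events occurs is at most
\[
N\Big(\frac{9m}r\Big)^{-4r}e^{3r}\le\Big(\frac{e^3}{81}\Big)^r<\frac14 .
\]
The mean of $|A|$ is $\sqrt{rm}\ge8$. So there is a set $A$ with $|A|\ge\sqrt{rm}/2$ and
\[
\ip{s^i}{\one_A}\le\sqrt r+q\sqrt m+t\beta=10\sqrt r\quad\text{for all }i .
\]
Testing with $v=\one_A/\sqrt{|A|}$ gives $c(T)\le200\sqrt{r/m}$.
\end{proof}

\end{document}
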